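# The Value of Clairvoyance for Income Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

The risk of an income stream can be defined as the utility that a clairvoyant would gain over a decision maker who learns the incomes as they arrive. We ask how large this risk can be for a consumer with additive concave utility who may save at a known interest rate but may not borrow. We express it as a *premium*: the factor by which all incomes must be raised for the consumer to match the clairvoyant.

For constant relative risk aversion $\gamma>1$ we find, in closed form, the supremum of the premium over all nonnegative income streams and filtrations. The formula holds for every finite horizon $T$ and all constant discount and interest rates. For $\gamma=2$ and zero rates it is $1+\frac13+\dots+\frac1{2T-1}$. A linear spending rule that uses no probabilities guarantees this bound on every path.

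For independent, identically distributed incomes, $\gamma\ge1$, and an interest rate between zero and the discount rate, the premium is at most $7$, whatever the horizon. For $1<\gamma\le2$ the best bound that does not depend on the horizon or the rates is $\gamma\,\Gamma(\gamma)^{-1/(\gamma-1)}$, which equals $2$ at $\gamma=2$.

## 1 Motivation

Pflug and Ruszczyński [14] proposed to value an income stream by the best consumption plan that it supports, and to call risk the loss caused by not knowing the incomes in advance. In this view a fluctuating but predictable income carries no risk, and streams with the same marginal distributions may carry different risks. Economists have long known that the timing of information matters to a consumer [3, 17], and the price of early resolution has been used to judge models of preferences [5].

In [14] consumption is valued linearly and shortfalls are insured. We apply the same notion of risk to the standard income fluctuation problem [15], where marginal utility diminishes and every commitment must be covered by cash in hand. The risk then depends on the whole law of the process and on the filtration, which are rarely known. It is therefore natural to ask how much can be at stake. How much richer must an ordinary consumer be to do as well as a clairvoyant?

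In optimal stopping, answers to such questions are called prophet inequalities. The sharp factor is $2$ for independent nonnegative rewards [11] and is smaller for identically distributed ones [8]. A version with a random supply of indivisible goods is treated in [10].

For consumption, the closest work known to us concerns transmitters that harvest energy, with utility $\log(1+c)$. Upper and lower bounds on the worst-case loss are given in [6, 7]. A constant bound on the long-run average loss, for i.i.d. arrivals and a finite battery, is given in [16]. The additive value of a limited lookahead under square-root utility is estimated in [13]. We know of no earlier exact formula for the worst-case premium, and of no sharp constant for i.i.d. incomes.

We obtain two such results. The first concerns arbitrary streams. For constant relative risk aversion $\gamma>1$, without discounting or interest, the supremum of the premium over $T$ periods is

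$$\sum_{t=1}^T\big(t^\gamma-(t-1)^\gamma\big)^{-1/(\gamma-1)} .$$

Theorems 1 and 2 give the formula for all constant rates. The bound is achieved by spending fixed fractions of every income in the periods after its arrival. When the interest rate equals the discount rate, one rule serves all concave utilities with relative risk aversion at most $\gamma$. The sum above grows like $\log T$, whereas for $0<\gamma<1$ the premium stays bounded (Theorem 3).

The second result concerns i.i.d. incomes, with an interest rate between zero and the discount rate. For $\gamma\geq1$ the premium is then at most $7$. For $1<\gamma\le2$ the best bound valid for all horizons and all such rates is

$$K_\gamma=\gamma\,\Gamma(\gamma)^{-1/(\gamma-1)}$$

(Theorem 4). The corresponding ratio of utilities, $\gamma^\gamma/\Gamma(\gamma+1)$, also occurs in the asymptotics of optimal stopping [9, 12].

Three exact values are not determined here: the worst case for $\gamma<1$, the worst case for logarithmic utility at a fixed horizon, and the i.i.d. constant for $\gamma>2$.

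Section 2 introduces the model and solves the clairvoyant's problem. Section 3 treats arbitrary streams and section 4 identically distributed incomes. Section 5 contains examples.

## 2 The model and the deterministic case

An *income stream* is a sequence $I=(I_1,\dots,I_T)$ of nonnegative integrable random variables adapted to a filtration $\{\mathcal F_t\}$. Incomes are stated as present values. The first one includes the initial wealth and is a positive constant.

Fix $\rho>0$ and put

$$w_t=\rho^{t-1},\qquad W_{s,t}=w_s+\dots+w_t,\qquad W_t=W_{1,t}.$$

Empty sums are zero. A *plan* is a sequence of consumption levels $a_t\ge0$. It is *feasible* if

$$\sum_{j=1}^t w_ja_j\le\sum_{j=1}^t I_j,\qquad t=1,\dots,T. \tag{1}$$

A *utility function* is a twice continuously differentiable $u$ on $(0,\infty)$ with $u'>0$ and $u''\le0$. We set $u(0)=u(0+)$. The ordinary consumer and the clairvoyant obtain

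$$\mathcal U(I)=\sup_{a\text{ feasible, adapted}}\mathbb E\sum_{t=1}^T w_tu(a_t),\qquad \mathcal U^*(I)=\mathbb E\max_{a\text{ feasible}}\sum_{t=1}^T w_tu(a_t).$$

Both values are finite.

**Definition 1** The *risk* of the stream is $\mathcal R(I)=\mathcal U^*(I)-\mathcal U(I)$. Its *premium* is

$$\Pi(I)=\inf\{C\ge1:\ \mathcal U(CI)\ge\mathcal U^*(I)\}.$$

To prove $\Pi(I)\le C$ it suffices to find an adapted feasible plan with $\mathbb E\sum w_tu(Ca_t)\ge\mathcal U^*(I)$.

The relative risk aversion of $u$ is $-cu''(c)/u'(c)$. It has the constant value $\gamma$ for

$$u_\gamma(c)=\frac{c^{1-\gamma}}{1-\gamma}\quad(\gamma\ne1),\qquad u_1(c)=\log c .$$

For these functions, scaling gives

$$\Pi(I)^{\gamma-1}=\frac{\mathcal U(I)}{\mathcal U^*(I)}\quad(\gamma\neq1),\qquad W_T\log\Pi(I)=\mathcal R(I)\quad(\gamma=1). \tag{2}$$

The usual formulation has incomes $Y_t$, consumption $c_t$, a gross interest factor $r$ and the objective $\sum\beta^{t-1}u(c_t)$. Put $I_t=r^{1-t}Y_t$. If $\beta r=1$, this is our model with $\rho=\beta$ and $a_t=c_t$, for any $u$. If $u=u_\gamma$, it is our model for any $\beta,r>0$, with

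$$\rho=(\beta r^{1-\gamma})^{1/\gamma},\qquad c_t=(\beta r)^{(t-1)/\gamma}a_t . \tag{3}$$

For $\gamma=1$ the two objectives differ by an irrelevant constant.

Now fix a path of incomes. For $s\le t$ and $x>0$, let $V_{s,t}(x)$ be the optimal value of the deterministic problem on the dates $s,\dots,t$, with $I_s$ replaced by $x$. Put $V_{t,t-1}=0$. Thus $\mathcal U^*(I)=\mathbb EV_{1,T}(I_1)$. The solution of this problem is classical (see, e.g., [19]).

**Lemma 1** *Take the greatest convex minorant of the origin and the points $(W_{s,j},\,x+I_{s+1}+\dots+I_j)$, $s\le j\le t$. Let $a_j$ be its slope on $(W_{s,j-1},W_{s,j})$.*

*(a) The plan $a$ is optimal for every utility function. It is nondecreasing, exhausts the budget at $t$ and whenever $a_j<a_{j+1}$, and starts at the level*

$$A_{s,t}(x)=\min_{s\le j\le t}\frac{x+I_{s+1}+\dots+I_j}{W_{s,j}}. \tag{4}$$

*(b) $V_{s,t}'(x)=u'(A_{s,t}(x))$.*

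*(c) If the plan exhausts the budget at $j<t$, then up to date $j$ it agrees with the corresponding plan for the dates $s,\dots,t-1$.*

**Proof.** Feasibility and the stated shape of $a$ follow from the construction. Put $\lambda_j=u'(a_j)$ and $\lambda_{t+1}=0$. The differences $\lambda_j-\lambda_{j+1}$ are nonnegative and vanish unless the budget is exhausted at $j$. So every plan $b$ that is feasible for the initial amount $x'$ satisfies

$$\sum_jw_j\big(u(b_j)-u(a_j)\big)\le\sum_j(\lambda_j-\lambda_{j+1})\sum_{i=s}^jw_i(b_i-a_i)\le\lambda_s(x'-x).$$

Taking $x'=x$ proves (a). The inequality also shows that $u'(A_{s,t}(x))$ is a supergradient of $V_{s,t}$ at $x$. It is continuous in $x$, which gives (b).

The minorant for the shorter horizon lies above the one for the longer horizon and below the given points. It therefore passes through every contact point of the latter up to $j$. By convexity the two agree between these points, which proves (c). $\square$

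## 3 Risk of arbitrary income streams

For $n\ge0$ define

$$\theta(n)=\big((n+1)^\gamma-n^\gamma\big)^{-1/(\gamma-1)}\quad(\gamma>1),\qquad \theta(n)=\frac{n^n}{(n+1)^{n+1}}\quad(\gamma=1).$$

The second expression is the limit of the first as $\gamma\downarrow1$, and $\theta(0)=1$. Put

$$\theta_j=\theta(\rho^{-1}+\dots+\rho^{-j}),\qquad C_T=\theta_0+\dots+\theta_{T-1}. \tag{5}$$

Note that $\theta_{t-s}=\theta(W_{s,t-1}/w_t)$. Our rule spends the fraction $\theta_j/C_T$ of each income $j$ periods after its arrival:

$$w_t\hat a_t=\frac1{C_T}\sum_{s=1}^t\theta_{t-s}I_s . \tag{6}$$

This plan is adapted and feasible.

We compare it, at every date $t$, with a clairvoyant whose horizon ends at $t$. Guarding against each possible ending is the threat-based principle of [4]. The following inequality shows that a linear rule can keep up with all these clairvoyants.

**Lemma 2** *Let $u=u_\gamma$ with $\gamma>1$, and let all incomes be positive. Then*

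$$V_{1,t}(I_1)-V_{1,t-1}(I_1)\le w_t\,u_\gamma\Big(\frac1{w_t}\sum_{s=1}^t\theta_{t-s}I_s\Big),\qquad t=1,\dots,T.$$

**Proof.** Fix $t$. Since $u_\gamma<0$, we have $V_{s,t}<V_{s,t-1}$. For $s\le t$ we may therefore define $g_s(x)>0$ by

$$w_tu_\gamma(g_s(x))=V_{s,t}(x)-V_{s,t-1}(x). \tag{7}$$

Clearly $w_tg_t(x)=x$. It suffices to prove

$$w_tg_s(x)\le w_tg_{s+1}(I_{s+1})+\theta_{t-s}\,x,\qquad s<t, \tag{8}$$

because iterating (8) gives $w_tg_1(I_1)\le\sum_s\theta_{t-s}I_s$.

For small $x$ the minimum in (4) is attained at $j=s$, for both horizons. Nothing is then saved at date $s$, and $g_s(x)=g_{s+1}(I_{s+1})$. Hence (8) follows once we show $w_tg_s'\le\theta_{t-s}$.

Write

$$g=g_s(x),\quad A=A_{s,t}(x),\quad B=A_{s,t-1}(x),\quad n=W_{s,t-1}/w_t,\quad \theta=\theta(n).$$

Then $A\le B$, and Lemma 1(b) gives

$$w_t\,g^{-\gamma}g_s'(x)=A^{-\gamma}-B^{-\gamma}. \tag{9}$$

If $A=B$, there is nothing to prove. If $A<B$, the minimum defining $A$ is attained at $j=t$. The optimal plan with horizon $t$ is then constant, so $V_{s,t}(x)=W_{s,t}u_\gamma(A)$. The optimal plan with horizon $t-1$ never falls below $B$, so $V_{s,t-1}(x)\ge W_{s,t-1}u_\gamma(B)$. Substituting in (7) and applying Hölder's inequality, we get

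$$(n+1)A^{1-\gamma}\le g^{1-\gamma}+nB^{1-\gamma}\le\big(\theta^{1-\gamma}+n^\gamma\big)^{1/\gamma}\big(\theta g^{-\gamma}+B^{-\gamma}\big)^{(\gamma-1)/\gamma}.$$

The first factor on the right equals $n+1$. Thus $A^{-\gamma}\le\theta g^{-\gamma}+B^{-\gamma}$, and (9) yields $w_tg_s'(x)\le\theta$. $\square$

**Theorem 1** *Let $\gamma\ge1$, and let $u$ be a utility function whose relative risk aversion is everywhere at most $\gamma$. Then on every path of every income stream the rule (6) satisfies*

$$\sum_{t=1}^Tw_tu(C_T\hat a_t)\ge V_{1,T}(I_1). \tag{10}$$

*In particular, $\Pi(I)\le C_T$.*

**Proof.** Suppose first that $\gamma>1$ and that all incomes are positive. Since $c^\gamma u'(c)$ is nondecreasing, $u=\varphi\circ u_\gamma$ with $\varphi$ increasing and convex.

Let $a^{(t)}$ be the plan of Lemma 1 for the dates $1,\dots,t$. It is optimal for both $u$ and $u_\gamma$. Let $A$ be its last level and $l$ the first date at which this level is reached. By Lemma 1(c), $a^{(t)}$ and $a^{(t-1)}$ agree before $l$. Lemma 2 therefore reads

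$$W_{l,t}\,u_\gamma(A)\le w_tu_\gamma(C_T\hat a_t)+\sum_{j=l}^{t-1}w_ju_\gamma\big(a^{(t-1)}_j\big).$$

Divide by $W_{l,t}$, apply $\varphi$ and use Jensen's inequality. We obtain the same inequality with $u$ in place of $u_\gamma$. For the values computed with $u$, it says that

$$V_{1,t}(I_1)-V_{1,t-1}(I_1)\le w_tu(C_T\hat a_t).$$

Summing over $t$ gives (10).

If some incomes vanish, add $\varepsilon$ to all incomes and let $\varepsilon\downarrow0$. The right side of (10) is monotone in the incomes, and the left side is continuous. For $\gamma=1$, apply the result with parameters $\gamma'>1$ and let $\gamma'\downarrow1$. $\square$

The riskiest streams consist of waiting for a large payment whose date is uncertain. We evaluate them in the next two lemmas, using the filtration generated by the incomes.

**Lemma 3** *Let $u=u_\gamma$ with $\gamma>1$, and let $1=q_1\ge\dots\ge q_T>0$. Let $I_1=1$, and let $I_2,\dots,I_T$ be independent with values in $\{0,L\}$ and $\mathbb P(I_t=0)=q_t/q_{t-1}$. Let $\tau$ be the largest $t\le T$ with $I_2=\dots=I_t=0$, so that $\mathbb P(\tau\ge t)=q_t$. Then*

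$$\liminf_{L\to\infty}\Pi(I)^{\gamma-1}\ge\frac{\big(\sum_tw_tq_t^{1/\gamma}\big)^\gamma}{\mathbb EW_\tau^\gamma}. \tag{11}$$

**Proof.** An adapted plan takes a constant value $b_t$ on $\{\tau\ge t\}$. Feasibility on $\{\tau=T\}$ gives $\sum w_tb_t\le1$. By Hölder's inequality,

$$\mathbb E\sum_tw_ta_t^{1-\gamma}\ge\sum_tw_tq_tb_t^{1-\gamma}\ge\Big(\sum_tw_tq_t^{1/\gamma}\Big)^\gamma .$$

The clairvoyant can spend $I_1$ at a constant level up to $\tau$, and the next payment at a constant level afterwards. Hence $(1-\gamma)\,\mathcal U^*(I)\le\mathbb EW_\tau^\gamma+W_T^\gamma L^{1-\gamma}$. Now use (2). $\square$

For logarithmic utility the waiting has to be repeated. Cut the dates into consecutive random blocks, the first of which starts at $1$. Given the past, a block that starts at $s$ ends at a date $\tau_s\in\{s,\dots,T\}$ whose law depends only on $s$. Let $p_s$ be the probability that a block starts at $s$, and put

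$$q_{s,t}=\mathbb P(\tau_s\ge t),\qquad Q_s=\mathbb EW_{s,\tau_s}=\sum_{t\ge s}w_tq_{s,t},$$

$$\ell_s=Q_s\log Q_s-\sum_{t\ge s}w_tq_{s,t}\log q_{s,t}-\mathbb E\big[W_{s,\tau_s}\log W_{s,\tau_s}\big].$$

**Lemma 4** *Let $u=\log$. Let $I_s=L^{s-1}$ if a block starts at $s$, and $I_s=0$ otherwise. Then*

$$\liminf_{L\to\infty}\log\Pi(I)\ge\frac1{W_T}\sum_sp_s\ell_s .$$

**Proof.** Condition on a history in which a block starts at $s$. The total income so far is at most $x=L^s/(L-1)$. An adapted plan takes a constant value $b_t$ on $\{\tau_s\ge t\}$, and $\sum w_tb_t\le x$, where the sum runs over $t\ge s$ with $q_{s,t}>0$.

The expected utility within the block is $\sum w_tq_{s,t}\log b_t$. It is largest for $b_t=xq_{s,t}/Q_s$. The clairvoyant can consume at the level $L^{s-1}/W_{s,\tau_s}$ throughout the block, and so gains at least $\ell_s-Q_s\log\frac L{L-1}$ in expectation. Sum over the blocks and use (2). $\square$

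**Theorem 2** *Let $u=u_\gamma$, and let $\overline\Pi_T$ be the supremum of $\Pi(I)$ over all income streams of length $T$ and all filtrations.*

*(a) If $\gamma>1$, then $\overline\Pi_T=C_T$ for every $T$ and every $\rho>0$. The supremum is approached by independent incomes with at most two values each.*

*(b) If $\gamma=1$ and $\rho\le1$, then $\overline\Pi_T/C_T\to1$ as $T\to\infty$.*

*(c) Let $\gamma\ge1$. If $\rho<1$, then $C_T$ has a finite limit. If $\rho=1$, then $C_T\sim\gamma^{-1/(\gamma-1)}\log T$, where the coefficient is $1/e$ for $\gamma=1$.*

**Proof.** Theorem 1 gives $\overline\Pi_T\le C_T$. Put $q_t=\theta_{t-1}/w_t$. By (5),

$$q_t^{1-\gamma}=\frac{W_t^\gamma-W_{t-1}^\gamma}{w_t}\quad(\gamma>1),\qquad -\log q_t=\frac{W_t\log W_t-W_{t-1}\log W_{t-1}}{w_t}\quad(\gamma=1). \tag{12}$$

The right sides are successive slopes of convex functions, so $q_t$ decreases from $q_1=1$. In particular $\theta_j\le\rho^j$. For $\rho=1$ we have $j\theta_j\to\gamma^{-1/(\gamma-1)}$. This proves (c).

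For (a), apply Lemma 3 to the sequence $q_t^\gamma$. The numerator in (11) is $C_T^\gamma$. By (12), the denominator is

$$\sum_tq_t^\gamma\big(W_t^\gamma-W_{t-1}^\gamma\big)=\sum_tw_tq_t=C_T .$$

For (b), fix $N\le T$ and use Lemma 4. For $s\le T-N+1$, let $q_{s,s+j}=q_{j+1}$ when $0\le j<N$, and let $q_{s,s+j}=0$ when $j\ge N$. For larger $s$ let $\tau_s=T$, so that $\ell_s=0$.

By (12), the last two terms of $\ell_1$ cancel. Hence $Q_1=C_N$ and $\ell_1=Q_1\log C_N$. For $s\le T-N+1$ we have $Q_s=w_sQ_1$ and $\ell_s=w_s\ell_1$. The blocks starting at these dates always cover $1,\dots,T-N+1$, so their expected total weight $\sum_{s\le T-N+1}p_sQ_s$ is at least $W_{T-N+1}$. Consequently

$$\log\overline\Pi_T\ge\frac{W_{T-N+1}}{W_T}\log C_N .$$

Take $N=\lceil T/2\rceil$ if $\rho<1$ and $N=\lceil T/\log T\rceil$ if $\rho=1$, and use (c). $\square$

Thus, for $\gamma>1$, knowing the law of the incomes does not improve the worst case at all. Removing the bound on risk aversion leads to the harmonic numbers.

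**Corollary 1** *The supremum of $\Pi(I)$ over all utility functions and all streams of length $T$ is $H=\sum_{t=1}^Tw_t/W_t$. For $\rho=1$ it equals $1+\frac12+\dots+\frac1T$.*

**Proof.** As $\gamma\to\infty$ we have $\theta(n)\to1/(n+1)$ and $C_T\to H$. Theorem 2(a) gives the lower bound.

With the limiting coefficients, (6) becomes $H\hat a_t=\sum_{s\le t}I_s/W_{s,t}$. Let $a$ be the clairvoyant's plan and $l$ the first date with $a_l=a_t$. Nothing is carried into date $l$, so

$$a_t\le\frac{I_l+\dots+I_t}{W_{l,t}}\le H\hat a_t. \qquad\square$$

The growth in Theorem 2(c) begins exactly at $\gamma=1$. Below this value it is enough to spread each income over the remaining horizon. This rule is an analogue of the Optimal Available algorithm for speed scaling, analyzed in [1].

**Theorem 3** *If $u=u_\gamma$ with $0<\gamma<1$, then $\Pi(I)\le1/(1-\gamma)$ for every income stream.*

**Proof.** Let $a_0=0$ and $a_t=\sum_{s\le t}I_s/W_{s,T}$. This plan is adapted and feasible, and $u'(a_t)$ is nonincreasing. For every feasible plan $b$, summation by parts in (1) and concavity give

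$$\sum_tw_tu'(a_t)b_t\le\sum_tu'(a_t)I_t\le\sum_tW_{t,T}\big(u(a_t)-u(a_{t-1})\big)=\sum_tw_tu(a_t).$$

The tangent inequality at $a_t$ reads

$$u\big((1-\gamma)b_t\big)\le\gamma u(a_t)+(1-\gamma)u'(a_t)b_t .$$

Hence $\sum w_tu((1-\gamma)b_t)\le\sum w_tu(a_t)$, and homogeneity finishes the proof. $\square$

## 4 Identically distributed incomes

The streams in Theorem 2(a) have independent incomes, but the chance of a payment changes with time. We now show that the premium is bounded if prospects do not deteriorate. Throughout this section $u=u_\gamma$ with $\gamma\ge1$, and we use the following condition.

**(A)** $\rho\le1$, and $I_2/w_2,\dots,I_T/w_T$ are independent and nondecreasing in the sense of first order stochastic dominance.

By (3), $I_t/w_t=(\beta r)^{(1-t)/\gamma}Y_t$. So (A) holds if $Y_2,\dots,Y_T$ are i.i.d. and $1\le r\le1/\beta$. It also allows the incomes to grow.

For a level $c>0$ define the *reserve*

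$$m_t(c)=\frac1{w_tc}\max_{t\le n\le T}\sum_{j=t+1}^n(w_jc-I_j). \tag{13}$$

This is the saving needed at date $t$ to keep up the level $c$ until the end, measured in units of the current expenditure $w_tc$. The clairvoyant knows the reserve, while the consumer knows only its distribution.

As in the compensated coupling of [18], we charge each decision with the loss that it would cause a clairvoyant. The next lemma bounds this loss by a function of the reserve alone. It holds on every path and does not need (A).

**Lemma 5** *Let $t<T$, $c>0$, $z\ge0$ and $m=m_t(c)$, and suppose that $z>0$ or $m=0$. Put $k=w_tcz$ and $x=w_tc+k$. Then*

$$V_{t,T}(x)-V_{t+1,T}(k+I_{t+1})\le w_t\Big[(m+1)\,u\Big(c\,\frac{z+1}{m+1}\Big)-m\,u\Big(c\,\frac zm\Big)\Big], \tag{14}$$

*where the last term is zero if $m=0$.*

**Proof.** If $m=0$, then $I_{t+1}\ge w_{t+1}c$. So $k+I_{t+1}>0$ in every case. Put

$$M=w_tcm,\qquad G(y)=V_{t+1,T}(y+I_{t+1}),\qquad A(y)=A_{t+1,T}(y+I_{t+1}).$$

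By (4), $A(y)$ is strictly increasing and $A(y)/y$ is nonincreasing for $y>0$. If $M=0$, then $A(y)>c$ for all $y>0$. If $M>0$, then $A(M)=c$ by (13), and therefore

$$\frac{cy}M\le A(y)<c\quad(0<y<M),\qquad c<A(y)\le\frac{cy}M\quad(y>M). \tag{15}$$

Let $y^*$ be the amount that the clairvoyant with cash $x$ saves at date $t$. It maximizes $w_tu((x-y)/w_t)+G(y)$, whose derivative is

$$u'(A(y))-u'\big((x-y)/w_t\big).$$

On $(0,x)$ this derivative is positive below $\min(k,M)$ and negative above $\max(k,M)$. So $y^*$ lies between $k$ and $M$.

If $M=0$, then $G(y^*)\le G(k)$. The left side of (14) is at most $w_tu(x/w_t)$, as claimed.

If $M>0$, put $\tilde G(y)=w_tm\,u(cy/M)$, so that $\tilde G'(y)=u'(cy/M)$. By (15), $G-\tilde G$ is nonincreasing on $(0,M]$ and nondecreasing on $[M,\infty)$. Hence $G(y^*)-G(k)\le\tilde G(y^*)-\tilde G(k)$. By concavity, the left side of (14) is at most

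$$w_tu\Big(\frac{x-y^*}{w_t}\Big)+w_tm\,u\Big(\frac{y^*}{w_tm}\Big)-\tilde G(k)\le w_t(m+1)\,u\Big(\frac x{w_t(m+1)}\Big)-\tilde G(k).$$

This is the right side of (14). $\square$

Under (A) the reserve cannot be very dispersed. The two inequalities below are discrete relatives of the properties "new better than used in expectation" and "new better than used" from reliability theory [2].

**Lemma 6** *Assume (A). Let $m=m_t(c)$ and $\mu=\mathbb Em$. For every continuous convex $f$ on $[0,\infty)$ and every $y\ge0$,*

$$\mathbb Ef(m)-f(0)\le\mu\,\mathbb E\big[f(m+1)-f(m)\big], \tag{16}$$

$$\mathbb P(m>2y+1)\le\mathbb P(m>y)^2. \tag{17}$$

**Proof.** Write $m_n=m_n(c)$. We have

$$m_n=\max_{0\le i\le T-n}\ \sum_{l=1}^i\rho^l\Big(1-\frac{I_{n+l}}{c\,w_{n+l}}\Big).$$

By (A), $0\le m_n\le T$, and $m_n$ is independent of $I_1,\dots,I_n$. Moreover, $m_n$ is stochastically dominated by $m$ for $n\ge t$.

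For $t\le n\le T$ let

$$Z_n=\frac1{w_tc}\sum_{j=t+1}^n(w_jc-I_j),\qquad \bar Z_n=\max_{t\le j\le n}Z_j,\qquad \eta_n=m-\bar Z_n .$$

The steps of $Z$ are at most $1$. So the increments $H_n=\bar Z_n-\bar Z_{n-1}$, $n>t$, lie in $[0,1]$, and their sum is $m$. On $\{H_n>0\}$ we have $Z_n=\bar Z_n$, and hence $\eta_n=\rho^{n-t}m_n\le m_n$.

The function $\Delta f(y)=f(y+1)-f(y)$ is nondecreasing. By convexity,

$$f(m)-f(0)=\sum_{n>t}\big[f(\eta_n+H_n)-f(\eta_n)\big]\le\sum_{n>t}H_n\,\Delta f(m_n).$$

Since $H_n$ and $m_n$ are independent and $\mathbb E\Delta f(m_n)\le\mathbb E\Delta f(m)$, we obtain (16).

Let $\sigma$ be the first $n$ with $Z_n>y$, if there is one. Then $Z_\sigma\le y+1$, so $m>2y+1$ implies $m_\sigma>y$. Therefore

$$\mathbb P(m>2y+1)\le\sum_n\mathbb P(\sigma=n)\,\mathbb P(m_n>y)\le\mathbb P(m>y)^2. \qquad\square$$

Let $\gamma_E=0.577\ldots$ be Euler's constant, and define

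$$K_\gamma=\gamma\,\Gamma(\gamma)^{-1/(\gamma-1)}\quad(\gamma>1),\qquad K_1=e^{\gamma_E}.$$

Thus $K_1=1.781\ldots$, $K_{3/2}=6/\pi$, $K_2=2$, and $K_\gamma\to e$ as $\gamma\to\infty$. Put

$$\bar K_\gamma=K_\gamma\quad(1\le\gamma\le2),\qquad \bar K_\gamma=\min\{\gamma,\,5^{\gamma/(\gamma-1)}\}\quad(\gamma>2).$$

Since $5^{7/6}<7$, we have $1\le\bar K_\gamma\le7$. We write $\|\cdot\|_p$ for the $L^p$ norm and set $h(y)=(y+1)\log(y+1)-y\log y$.

**Lemma 7** *Let $m\ge0$ be bounded, with mean $\mu$, and let it satisfy (16) and (17). Then*

$$h(\mu)-\mathbb Eh(m)\le\gamma_E .$$

*Moreover, for $\gamma>1$ the difference $d=\|m+1\|_\gamma-\|m\|_\gamma$ satisfies*

$$d^\gamma\ge\bar K_\gamma^{\,1-\gamma}.$$

**Proof.** Let $\xi$ be uniform on $[0,1]$ and independent of $m$. Put $X=(m+\xi)/(\mu+\frac12)$, so that $\mathbb EX=1$.

For $s>0$, inequality (16) with $f(y)=e^{-sy}$ gives $\mathbb Ee^{-sm}\le1/(1+\mu(1-e^{-s}))$. Since $s/(1-e^{-s})\ge1+s/2$,

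$$\mathbb Ee^{-s(m+\xi)}\le\frac1{s/(1-e^{-s})+\mu s}\le\frac1{1+(\mu+\frac12)s}.$$

So the Laplace transform of $X$ is at most that of a standard exponential variable. We now use the formulas

$$y^p=\frac p{\Gamma(1-p)}\int_0^\infty\frac{1-e^{-sy}}{s^{1+p}}\,ds\quad(0<p<1),\qquad\log y=\int_0^\infty\frac{e^{-s}-e^{-sy}}s\,ds .$$

Together with $\mathbb EX=1$, they yield

$$\mathbb EX^p\ge\Gamma(1+p)\quad(0<p\le1),\qquad\mathbb E\log X\ge-\gamma_E. \tag{18}$$

As $h(y)=1+\mathbb E\log(y+\xi)$, Jensen's inequality gives $h(\mu)\le1+\log(\mu+\frac12)$. Hence $h(\mu)-\mathbb Eh(m)\le-\mathbb E\log X\le\gamma_E$.

Now let $\gamma>1$ and put

$$\delta=\mathbb E\big[(m+1)^\gamma-m^\gamma\big]=\gamma(\mu+\tfrac12)^{\gamma-1}\,\mathbb EX^{\gamma-1}.$$

By (16), $\mathbb Em^\gamma\le\mu\delta$. The function $y\mapsto(y+\delta)^{1/\gamma}-y^{1/\gamma}$ is decreasing, and $y^{1/\gamma-1}$ is convex. Therefore

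$$d\ge\delta^{1/\gamma}\big[(\mu+1)^{1/\gamma}-\mu^{1/\gamma}\big]\ge\frac{\delta^{1/\gamma}}\gamma\,(\mu+\tfrac12)^{1/\gamma-1},$$

that is,

$$d^\gamma\ge\gamma^{1-\gamma}\,\mathbb EX^{\gamma-1}.$$

For $\gamma\le2$, (18) gives $d^\gamma\ge\gamma^{1-\gamma}\Gamma(\gamma)=K_\gamma^{1-\gamma}$. For $\gamma>2$, Jensen's inequality gives $d^\gamma\ge\gamma^{1-\gamma}$.

It remains to show that $d\ge1/5$. Put $\nu(y)=\|m+y\|_\gamma$. We may assume $\nu(0)>0$, since otherwise $d=1$. By (17), $m+1$ is stochastically dominated by twice the minimum of two independent copies of itself. Bounding the minimum by the geometric mean, we get $\|m+1\|_{2\gamma}\le2\nu(1)$. Hölder's inequality gives

$$\nu(y)^{\gamma+1}\le\mathbb E(m+y)^{\gamma-1}\,\|m+y\|_{2\gamma}^2 .$$

Thus, for $0<y\le1$,

$$\nu'(y)=\frac{\mathbb E(m+y)^{\gamma-1}}{\nu(y)^{\gamma-1}}\ge\frac{\nu(y)^2}{4\nu(1)^2}.$$

Integrating $\nu'/\nu^2$ over $[0,1]$ and using $\nu(1)\ge1$, we find

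$$d\ge\frac{\nu(0)}{4\nu(1)}\ge\frac{1-d}4 .$$

Hence $d\ge1/5$. $\square$

**Theorem 4** *Let $u=u_\gamma$ with $\gamma\ge1$.*

*(a) Every income stream satisfying (A) has $\Pi(I)\le\bar K_\gamma\le7$, for every horizon and every filtration.*

*(b) For $\rho=1$, the supremum of $\Pi(I)$ over all horizons and all streams satisfying (A) is at least $K_\gamma$. If $\gamma>1$, this is already true when $I_2,\dots,I_T$ are i.i.d. with two values.*

*Consequently, for $1\le\gamma\le2$, the best bound valid for all streams satisfying (A) is $K_\gamma$.*

**Proof.** (a) Write $K=\bar K_\gamma$. A consumer who holds cash $x>0$ at date $t$, including $I_t$, chooses the smallest $c>0$ that solves

$$x=w_tc\,\frac{\|m_t(c)+1\|_\gamma}{\|m_t(c)+1\|_\gamma-\|m_t(c)\|_\gamma}. \tag{19}$$

The denominator $d$ equals $1$ for $\gamma=1$, and is bounded away from zero by Lemma 7 for $\gamma>1$. So the right side is continuous in $c$ and lies between $w_tc$ and a constant multiple of $c$. The smallest solution therefore exists, satisfies $w_tc\le x$, and is a monotone function of $x$.

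Put $m=m_t(c)$. The amount saved is $k=w_tcz$, where

$$z=\|m\|_\gamma/d,\qquad z+1=\|m+1\|_\gamma/d .$$

If $z=0$, then $m=0$ almost surely. So for $t<T$ Lemma 5 applies, and the next cash holding is positive. We have thus defined an adapted feasible plan $a$.

For $\gamma>1$, the expectation of the right side of (14) is

$$w_tu(c)\,d^{\gamma-1}\big(\|m+1\|_\gamma-\|m\|_\gamma\big)=w_tu(c)\,d^\gamma .$$

For $\gamma=1$ we have $z=\mu$, and the expectation is

$$w_t\big[\log c+h(\mu)-\mathbb Eh(m)\big].$$

Recall that $u<0$ when $\gamma>1$. By Lemmas 6 and 7, both expressions are at most $w_tu(Kc)$. Put $v_t(x)=\mathbb EV_{t,T}(x)$. Independence of the incomes now gives

$$v_t(x)\le w_tu(Kc)+\mathbb E\,v_{t+1}(k+I_{t+1}),\qquad t<T.$$

At the last date $c=x/w_T$ and $v_T(x)\le w_Tu(Kc)$. All expectations are well defined, because all utilities are bounded above by integrable variables. Backward induction yields

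$$\mathcal U^*(I)=v_1(I_1)\le\mathbb E\sum_tw_tu(Ka_t).$$

(b) Fix $\varepsilon>0$. Let $\zeta$ be standard exponential and put $N=\lceil\zeta/\varepsilon\rceil$. Then $\mathbb P(N\ge t)=e^{-\varepsilon(t-1)}$ and $Q=\mathbb EN=1/(1-e^{-\varepsilon})$.

For $\gamma>1$, use Lemma 3 with $q_t=e^{-\varepsilon(t-1)}$, which makes $I_2,\dots,I_T$ i.i.d. As $T\to\infty$, the right side of (11) tends to

$$\frac{(1-e^{-\varepsilon/\gamma})^{-\gamma}}{\mathbb EN^\gamma}. \tag{20}$$

As $\varepsilon\downarrow0$, this tends to $\gamma^\gamma/\Gamma(\gamma+1)=K_\gamma^{\gamma-1}$.

For $\gamma=1$, use Lemma 4, and let a block start at each date $s\ge2$ independently with probability $1/Q$. The stream satisfies (A). Here $\ell_s$ depends only on $T-s$ and converges as $T-s\to\infty$. Hence

$$\lim_{T\to\infty}\frac1T\sum_sp_s\ell_s=\varepsilon e^{-\varepsilon}Q-\mathbb E\Big[\frac NQ\log\frac NQ\Big].$$

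As $\varepsilon\downarrow0$, this tends to $1-\mathbb E[\zeta\log\zeta]=\gamma_E$. $\square$

For logarithmic utility, rule (19) has a simple meaning. The consumer chooses the level at which the amount saved equals the expected reserve needed to keep up that level. Our proof that $K_1$ is sharp uses growing incomes, so it does not establish sharpness for i.i.d. incomes with nonnegative interest.

## 5 Examples

In all examples $u(c)=-1/c$ and $\rho=1$. By (2), the premium is then the ratio $\mathcal U/\mathcal U^*$.

**Example 1** Here $\theta_j=1/(2j+1)$, so

$$C_T=1+\frac13+\dots+\frac1{2T-1}.$$

For $T=40$ we get $C_T\approx2.83$. Rule (6) spends about 35% of each income at once, 12% in the next period and 7% in the period after that. With $C_T$ times the income, it does at least as well as the clairvoyant on every path. No smaller factor suffices for all streams, even if their laws are known.

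**Example 2** We adapt Artzner's coin example from [14]. Let $T=4$, $I_1=1$ and $I_2=I_3=0$. A fair coin is tossed at dates 2, 3 and 4, and a reward $L$ may be paid at date 4. It is decided either by the majority of the tosses or by the last toss alone.

Let $L\to\infty$. In both cases $-\mathcal U^*$ tends to $(9+16)/2=12.5$. The consumer's limiting value at a node with cash $x$ has the form $-v/x$. Before date 4 we have $v=(1+\sqrt{\bar v})^2$, where $\bar v$ is the mean of $v$ over the successor nodes. At date 4, $v=0$ if the reward is paid and $v=1$ otherwise. This gives the following values.

| Stream | $-\mathcal U$ | Premium |
|---|---|---|
| Majority decides | 13.244 | 1.060 |
| Last toss decides | 13.743 | 1.099 |

As in [14], the more predictable stream is less risky. By Theorem 2(a), the supremum of the premium over all streams of this length is $176/105\approx1.676$.

**Example 3** Let $I_1=1$, and let each later income be $0$ with probability $q$ and $L$ otherwise, independently. With $q=e^{-\varepsilon}$, expression (20) equals

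$$\frac{(1+\sqrt q)^2}{1+q}.$$

A fair coin thus gives a premium above $1.94$ for large $T$ and $L$. By Theorem 4, no i.i.d. stream has a premium above $2$.
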